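# How Slowly Must a Policy Change to Keep Its Mixing Time? Exponential and Tower-Type Limits on Return Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent PAC-Bayesian certificates for reinforcement learning scale with the mixing time of the chain induced by a policy, and that time is estimated with the policy frozen. We determine how much can be lost if the policy keeps changing. Consider a finite Markov decision process in which every stationary randomized policy mixes within $\tau$ steps. Run a sequence of policies, fixed in advance, whose consecutive members are within KL divergence $\kappa\le1$ at every state. For $\kappa\le c/\tau^2$, the worst-case mixing time has order $\tau e^{\Theta(\kappa\tau^3)}$. For $\kappa\ge C/\tau^2$ it is still finite, but it is a tower of exponentials of height $\Theta(\tau)$. Here $c$ and $C$ are universal constants. If only the policies in the sequence are assumed to mix, the tower appears already at $\kappa\ge C/\tau^3$. We prove corresponding results for steps measured in total variation and for lazy environments. The same bounds govern the best factor that can replace the mixing time in a two-sided return certificate, for any estimator that does not know the initial distribution.

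## 1 Introduction

A performance certificate states how far the expected return of a policy can be from an estimate. The manuscript [1] and the related paper [2] give PAC-Bayesian certificates whose width grows as the square root of a mixing time. Their theorems allow time-inhomogeneous chains, and so cover agents whose behavior changes during an episode.

The difficulty is to know the mixing time of such a chain. The algorithm in [1] avoids it by freezing the policy and collecting separate data: 10,000 rollouts of 75 steps for every 20,000 training steps. Between updates, it penalizes the KL divergence from each posterior to its predecessor. This suggests an improvement. If the frozen policies mix quickly and the KL steps are small, perhaps a continually changing policy can be certified with the frozen mixing time.

Existing arguments give a partial answer. Comparison with a frozen chain succeeds when each step changes the policy by at most a small multiple of $\tau^{-2}$ in total variation [5, 6, 7]. Through Pinsker's inequality, this asks for KL steps of order $\tau^{-4}$. It is also classical that unrestricted switching between ergodic kernels can destroy mixing [8, 9]. Neither fact says what happens in between, or whether it helps to assume that *all* stationary policies mix.

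We answer these questions for finite environments and policy sequences fixed in advance, with thresholds located up to constant factors. KL steps of size $c\tau^{-3}$ are harmless, and this order is the best possible. If all stationary randomized policies mix, the worst-case loss then grows as $e^{\Theta(\kappa\tau^3)}$. Around $\kappa\asymp\tau^{-2}$, a constant-factor increase in the step size turns an exponential loss into a tower of height $\Theta(\tau)$. The example needs three actions and $O(\tau^2)$ states.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 describes the examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants whose values may change. Set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

### 2.1 Changing Policies & Related Works

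An *instance* is a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ and a fixed kernel $\mathbb P(s'\mid s,a)$, together with a *schedule* $(\pi_t)_{t\ge0}$ of randomized policies. The schedule is fixed in advance, and $A_t\sim\pi_t(\cdot\mid S_t)$. Define

$$
\bar d(k)=\sup_{t,x,y}\mathrm{TV}\big(\mathrm{Law}(S_{t+k}\mid S_t=x),\ \mathrm{Law}(S_{t+k}\mid S_t=y)\big),
\qquad
t_{\rm mix}=\inf\{k\ge1:\bar d(k)\le\tfrac12\}.
$$

The mixing time of a single policy is that of the constant schedule. For an integer $\tau\ge1$, we consider three increasingly strong hypotheses.

- **(F) Frozen mixing.** Each $\pi_t$, held fixed, has mixing time at most $\tau$.
- **(U) Uniform mixing.** Every stationary randomized policy has mixing time at most $\tau$.
- **(L) Lazy uniform mixing.** (U) holds, and $\mathbb P(s\mid s,a)\ge\frac12$ for all $s,a$.

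Hypothesis (U) is common in average-reward learning [13, 14]. A schedule has *KL rate* $\kappa$, or *TV rate* $\beta$, if for all $s$ and $t$, respectively,

$$
\mathrm{KL}\big(\pi_{t+1}(\cdot\mid s)\,\|\,\pi_t(\cdot\mid s)\big)\le\kappa,
\qquad
\mathrm{TV}\big(\pi_{t+1}(\cdot\mid s),\pi_t(\cdot\mid s)\big)\le\beta .
$$

The first condition is a trust region of the kind used in [4].

**Slowly changing chains.** Freezing the kernel for one mixing time is standard in adaptive MCMC [5] and in analyses of SARSA and actor–critic methods [6, 7]. The resulting error is $O(\beta\tau^2)$, which gives no information once $\beta\tau^2$ is large. Other work assumes one-step contraction [11] or curvature [12]. Such conditions survive switching, but they do not follow from a mixing-time bound.

**Failure of mixing under switching.** Products of ergodic matrices need not be ergodic [8, 9], and walks on changing graphs can be exponentially slow [10]. An example satisfying (U) must do more, since every state-by-state combination of its kernels must also mix. For growth rates of nonnegative matrices, such independence between rows removes the effect of switching altogether [15].

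**The present results in context.** The TV upper bound under (F) is the known freezing estimate, included for completeness. We are not aware of earlier matching bounds beyond that range, or of the tower regime. Our main example uses a classical physical mechanism, an oscillator locked to a subharmonic of a periodic drive. Its long lifetime under noise is studied, for example, in [16].

### 2.2 PAC-Bayes Certificates

For rewards in $[0,1]$, let $V=\mathbb E\sum_{t<H}\gamma^tR(S_t,A_t)$, and suppose that $T$ independent trajectories are observed. When prior and posterior are the same point mass, the two-sided form of the certificate in [1, Theorem 3.2] is

$$
\Pr\left\{|\hat V-V|>\sqrt{\frac{\Gamma\,(1-\gamma^{2H})}{2T(1-\gamma^2)}\ln\frac2\delta}\right\}\le\delta. \tag{1}
$$

There $\hat V$ is the empirical return and $\Gamma$ is Paulin's mixing parameter $\tau_{\min}$. A lower bound in this special case applies to every PAC-Bayes bound that contains it.

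We attach two quantities to a class of instances.

- $M$ is the supremum of $t_{\rm mix}$ over the class.
- $\Gamma^\star$ is the infimum of the $\Gamma$ such that, for every instance, reward and choice of $H,\gamma,T,\delta$, some estimator satisfies (1) for all initial distributions.

The estimator may know everything except the initial distribution. Paulin's inequality gives $\Gamma^\star\le18M$ (Appendix A).

## 3 Limits of Certificates for Changing Policies

We first state the property behind all our lower bounds, and then the main results. Proofs are deferred to Appendix B.

**A separation property for returns.** Call an instance *$H$-separated* if there are a reward $R:\mathcal S\to\{0,1\}$ and two initial states whose expected returns, with horizon $H$ and discount $\gamma=2^{-1/H}$, differ by at least $H/50$.

**Lemma 3.1 (Separation).** *If a class contains an $H$-separated instance, then $M\ge H/100$ and $\Gamma^\star\ge H/10^5$.*

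Below, $\tau e^{\Theta(x)}$ denotes a quantity between $c\tau e^{cx}$ and $C\tau e^{Cx}$. Likewise, $\operatorname{tow}(\Theta(\tau))$ denotes a quantity between $\operatorname{tow}(\lfloor c\tau\rfloor)$ and $\operatorname{tow}(\lceil C\tau\rceil)$.

**Theorem 3.2 (KL steps).** *Let $0\le\kappa\le1$. For the class of instances with KL rate $\kappa$ that satisfy the stated hypothesis, both $M$ and $\Gamma^\star$ are as follows.*

| Hypothesis | Range | $M$ and $\Gamma^\star$ |
|---|---|---|
| (F) | $\kappa\tau^3\le1/25$ | $\Theta(\tau)$ |
| (F) | $\kappa\tau^3\ge C$ | $\operatorname{tow}(\Theta(\tau))$ |
| (U) | $\kappa\tau^2\le1/8$ | $\tau e^{\Theta(\kappa\tau^3)}$ |
| (U) | $\kappa\tau^2\ge C$ | $\operatorname{tow}(\Theta(\tau))$ |
| (L) | all $\kappa$ | $\tau e^{\Theta(\min\{\kappa\tau^3,\tau\})}$ |

*The lower bounds hold even if the sum of the two directed KL divergences is required to be at most $\kappa$.*

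**Theorem 3.3 (TV steps).** *Let $0\le\beta\le1$. For the corresponding classes with TV rate $\beta$, the values are as follows.*

| Hypothesis | Range | $M$ and $\Gamma^\star$ |
|---|---|---|
| (F) | $\beta\tau^2\le1/4$ | $\Theta(\tau)$ |
| (F) | $\beta\tau^2\ge C$ | $\infty$ |
| (U) | $\beta\tau\le1/2$ | $\tau e^{\Theta(\beta\tau^2)}$ |
| (U) | $\beta\tau\ge C$ | $\infty$ |
| (L) | all $\beta$ | $\tau e^{\Theta(\min\{\beta\tau^2,\tau\})}$ |

No upper bound depends on the number of states or actions.

**Why a tower appears.** One KL step of size $O(\kappa)$ can raise a probability from $\kappa e^{-z}$ to $\kappa/z$. So $k$ steps can revive an action of probability $\kappa/\operatorname{tow}(k)$, although they can never revive one of probability zero. A KL constraint therefore preserves mixing, but only through events that may be tower-rare.

### 3.1 Consequences for Posterior Updates

Suppose posteriors $\rho_t$, fixed in advance, satisfy $\mathrm{KL}(\rho_{t+1}\|\rho_t)\le\kappa$, and a parameter is drawn afresh from $\rho_t$ at each step. By data processing, the induced schedule has KL rate $\kappa$. Our examples all have this form, because their policies ignore the state and are thus distributions over constant-action policies.

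Consequently, the frozen mixing time can replace the true one in (1), at a constant-factor cost, when $\kappa\le\tau^{-3}/25$. It cannot when $\kappa\tau^3\to\infty$ and $\tau\to\infty$, even under (L). This does not contradict [1], which computes its bound on frozen rollouts. It shows how far the freezing can be relaxed.

## 4 Setup of the Examples

Both examples are driven by independent bits whose means move up and down a *ramp*, a nondecreasing sequence $u_0,u_1,\dots$ in $[0,1]$.

**The oscillator, for (U) and (L).** Fix a positive multiple $n$ of 4, a threshold $m>0$ and $\ell\in\{1,2\}$. Put $N=\ell n$. The actions are $-1,0,1$. Each time step is a *move* with probability $1/\ell$, independently of everything else. Otherwise the state is unchanged, so $\ell=2$ gives a lazy MDP.

There are listening states $(i,z)$ with $|z|\le i<n$, and waiting states $[j,v]$ with $1\le j\le25n$ and $v\in\{-1,0,1\}$. A *round* starts at $o=(0,0)$ and consists of the following moves.

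1. For $n$ moves, the state counts the moves in $i$ and sums their actions in $z$. Let $Z$ be the final sum.
2. The *verdict* is $v=1$ if $Z\ge m$, $v=-1$ if $Z\le-m$, and $v=0$ otherwise. The $n$-th move leads to $[24n+U,0]$ if $v=0$, and to $[21n+U,v]$ otherwise. Here $U$ is an independent uniform variable on $\{0,\dots,n\}$.
3. Each further move decreases $j$ by one, and $[1,v]$ leads to $o$.

The number $\Lambda$ of moves in a round lies in $[25n,26n]$ if $v=0$, and in $[22n,23n]$ otherwise.

Given a ramp $u_0,\dots,u_N$, let $q$ have period $24N$, with

$$
q(t)=\begin{cases}u_t&0\le t\le N,\\ u_N&N\le t\le6N,\\ u_{7N-t}&6N\le t\le7N,\\ u_0&7N\le t\le24N.\end{cases}
$$

The schedule plays $A_t=B_t^+-B_t^-$, where the bits are independent with means $q(t)$ and $q(t+12N)$. At most one mean changes at each step.

**The detector, for (F).** Fix an even $n\ge2$ and take $\mathcal A=\{0,1\}^8$. The MDP runs trials of $5n$ steps, which test the action bits $i=0,\dots,7$ in cyclic order. It enters an absorbing state $\dagger$ if the tested bit equals 1 both in one of the first $n$ steps and in one of the last $n$ steps of a trial. The other states record $i$, the position in the trial and one flag.

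Given a ramp $u_0,\dots,u_n=1/n$, let $\tilde q$ have period $8n$. It equals $u_t$ on $[0,n]$, $u_n$ on $[n,2n]$, $u_{3n-t}$ on $[2n,3n]$ and $u_0$ on $[3n,8n]$. The schedule plays independent bits, with bit $i$ having mean $\tilde q(t-in)$. At most two means change at each step.

### 4.1 Analysis of the Examples

Under a stationary policy, the delays $U$ accumulate and erase the oscillator's phase. Under the schedule, an early round detects no signal and is lengthened, while a late round detects one and is shortened. The rounds therefore lock onto either the positive pulses or the negative ones.

To quantify errors, let $Z$ be a sum of $n$ bits with means at least $u_0$, minus a sum of $n$ bits with mean $u_0$, all independent. Let $\varepsilon_0$ be an upper bound on each of the following:

- $\Pr(Z\le-m)$, for any such means;
- $\Pr(|Z|\ge m)$, when the first $n$ means equal $u_0$;
- $\Pr(Z<m)$, when the first $n$ means equal $u_N$.

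**Proposition 4.1 (Oscillator).** *There are universal constants $C_0,c_0>0$ such that every stationary randomized policy has mixing time at most $C_0n$, and the following holds. Put $\varepsilon=\varepsilon_0+(\ell-1)C_0e^{-c_0n}$. The scheduled instance is $H$-separated for every integer $H$ with $1680N\le H\le N/(5\varepsilon)$.*

The detector looks for a coincidence that every frozen policy of the schedule produces, but that the schedule itself avoids.

**Proposition 4.2 (Detector).** *Each $\pi_t$, held fixed, has mixing time at most $90n$. The scheduled instance is $H$-separated for every integer $1\le H\le1/(2u_0)$.*

In both statements, $1/0=\infty$.

## 5 Conclusion and Limitations

For schedules fixed in advance, the frozen mixing time remains valid up to a constant factor for KL steps of size $c\tau^{-3}$ and TV steps of size $c\tau^{-2}$. Both orders are optimal. Beyond them, rapid mixing of every stationary policy does not prevent an exponential loss, and for larger KL steps it does not prevent a tower-type loss.

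**Limitations.** The constants are large, and we do not determine the behavior inside the constant-factor windows between the rows of the tables. The upper bounds do not cover policies updated from the trajectory being certified. We do not claim that a particular learning algorithm generates our schedules. The tower examples use extremely small action probabilities, whereas the exponential KL examples keep every action probability at least $1/16$.

## References

[1] Anonymous. Towards safe and generalizable treatment strategies in healthcare via RL and PAC-Bayesian computations. Manuscript, 2025.

[2] A. Zitouni, M. Hennequin, J. Agoun, R. Horache, N. Kabachi, O. Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. ICML, 2026. arXiv:2510.10544.

[3] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015. Numbering as in arXiv:1212.2015.

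[4] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[5] G. Roberts, J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 2007.

[6] S. Zou, T. Xu, Y. Liang. Finite-sample analysis for SARSA with linear function approximation. NeurIPS, 2019.

[7] Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. NeurIPS, 2020.

[8] J. Wolfowitz. Products of indecomposable, aperiodic, stochastic matrices. *Proc. AMS*, 1963.

[9] L. Saloff-Coste, J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. In *Surveys in Stochastic Processes*, 2011.

[10] C. Avin, M. Koucký, Z. Lotker. How to explore a fast-changing world. ICALP, 2008.

[11] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

[12] L. Zanetti. Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445, 2026.

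[13] Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.

[14] M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

[15] V. Blondel, Y. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 2009.

[16] N. Yao, C. Nayak, L. Balents, M. Zaletel. Classical discrete time crystals. *Nature Physics*, 2020.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

# A Mathematical Tools

**Overlap.** By the definition of total variation,

$$
1-\bar d(k)=\inf_{t,x,y,E}\big[\Pr(S_{t+k}\notin E\mid S_t=x)+\Pr(S_{t+k}\in E\mid S_t=y)\big]. \tag{2}
$$

The function $\bar d$ is nonincreasing and submultiplicative. Hence, for $K\ge1$,

$$
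\bar d(k)\le1-1/K\quad\Longrightarrow\quad t_{\rm mix}\le2kK. \tag{3}
$$

**Lemma A.1 (Change of measure).** *If $\mathrm{KL}(Q\|P)\le K$ and $Q(E)\ge1/z$, then $P(E)\ge e^{-(K+\ln2)z}$.*

*Proof.* Data processing gives $K\ge Q(E)\ln(1/P(E))-\ln2$. ∎

**Divergence inequalities** [17, Chapter 2]. Write $\mathrm{Aff}(p,q)=\sum_a\sqrt{p(a)q(a)}$. Then

$$
\mathrm{TV}(p,q)^2\le2(1-\mathrm{Aff}(p,q))=\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q). \tag{4}
$$

The Bretagnolle–Huber inequality states that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

**Paulin's inequality** [3, Proposition 2.4 and Theorem 2.9]. Suppose a possibly inhomogeneous Markov chain has $\bar d(k)\le\frac12$, and $f$ has bounded differences $(w_t)$. Then, for all real $\lambda$,

$$
\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\tfrac98k\lambda^2\textstyle\sum_tw_t^2 .
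$$

For the state–action chain we may take $k=t_{\rm mix}+1\le2t_{\rm mix}$ and $w_t=\gamma^t$. Independence of the trajectories and Chernoff's bound give (1) with $\Gamma=18t_{\rm mix}$. Thus $\Gamma^\star\le18M$.

# B Derivation of the Bounds

## B.1 Proof of Lemma 3.1

Expected returns from two states differ by at most $\sum_{k\ge0}\bar d(k)\le2t_{\rm mix}$. This proves the first claim.

For the second, take $\delta=1/64$, $T\ge3$ and $\alpha=\frac14\sqrt{(\ln8)/T}$. Consider the initial laws that put masses $\frac12\pm\alpha$ and $\frac12\mp\alpha$ on the two separated states. Their values differ by at least $2\alpha H/50$. The KL divergence between the two samples is

$$
2\alpha T\ln\frac{1+2\alpha}{1-2\alpha}\le16\alpha^2T=\ln8 .
$$

So every test errs with probability at least $1/32>\delta$ under one of the two laws. The half-width in (1) must therefore be at least $\alpha H/50$. Since $\sum_{t<H}\gamma^{2t}\le H$, we get

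$$
\frac{\Gamma H\ln128}{2T}\ge\frac{H^2\ln8}{40000\,T},
$$

and hence $\Gamma\ge H/10^5$. ∎

## B.2 Upper bounds

It suffices to bound $t_{\rm mix}$. Each argument applies to an arbitrary time window, which we relabel to start at 0.

### B.2.1 Small steps under (F)

Compare $\tau$ steps of the schedule with $\tau$ steps of $\pi_0$, from the same state. With TV rate $\beta$, stepwise coupling bounds the distance between the path laws by $\sum_{t<\tau}t\beta\le\beta\tau^2/2$.

With KL rate $\kappa$, (4) and the triangle inequality give $\mathrm{Aff}(\pi_t(\cdot\mid s),\pi_0(\cdot\mid s))\ge1-t^2\kappa/2$. Summing out the steps from last to first, the affinity of the path laws is at least

$$
\prod_{t<\tau}(1-t^2\kappa/2)\ge1-\kappa\tau^3/6 .
$$

Their distance is thus at most $\sqrt{\kappa\tau^3/3}$.

In the first row of either table, the distance is at most $1/8$. Hence $\bar d(\tau)\le3/4$ and $t_{\rm mix}\le3\tau$.

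### B.2.2 Arbitrary KL steps under (F)

Fix a starting state. For $0\le j<\tau$, let $P_j$ be the law of $\tau$ steps when step $t$ uses $\pi_{\max(t,j)}$. Then $P_0$ is the true law, and $P_{\tau-1}$ is the law under the frozen policy $\pi_{\tau-1}$. The chain rule gives $\mathrm{KL}(P_{j+1}\|P_j)\le\kappa\tau$.

Fix $x,y,E$ in (2). Under the frozen policy, one of the two events there has probability at least $1/4$. Put $a=1+\kappa\tau$ and $F(z)=e^{az}$. Applying Lemma A.1 $\tau-1$ times shows that this event has true probability at least $1/F^{\circ(\tau-1)}(4)$.

For $z\ge8a$ we have $F(z/(2a))=e^{z/2}\le e^z/(2a)$. By induction, $F^{\circ k}(4)\le\exp^{\circ k}(8a)/(2a)$. Now (3) gives

$$
t_{\rm mix}\le\tau\exp^{\circ(\tau-1)}\big(8(1+\kappa\tau)\big).
$$

For $\kappa\le1$, this is at most $\operatorname{tow}(\lceil C\tau\rceil)$. It also applies under (U).

### B.2.3 TV steps under (U)

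At each state,

$$
\sum_a\Big(\pi_0(a)-\min_{t<\tau}\pi_t(a)\Big)\le\sum_{t<\tau-1}\sum_a\big(\pi_t(a)-\pi_{t+1}(a)\big)_+\le\beta\tau .
$$

Normalizing the minimum gives a stationary policy $\tilde\pi$ with $\pi_t\ge(1-\beta\tau)\tilde\pi$ throughout the window. By (U) and (2), $1-\bar d(\tau)\ge\frac12(1-\beta\tau)^\tau$. For $\beta\tau\le\frac12$, it follows that $t_{\rm mix}\le4\tau e^{2\beta\tau^2}$.

### B.2.4 KL steps under (U)

Assume $h^2:=\kappa\tau^2\le1/8$. Fix a state and put

$$
\Delta(a)=\sum_{t<\tau-1}\big|\sqrt{\pi_{t+1}(a)}-\sqrt{\pi_t(a)}\big|,
\qquad
G=\{a:\Delta(a)<\tfrac12\sqrt{\pi_0(a)}\}.
$$

By (4), $\|\Delta\|_2\le h$, so $\pi_0(G^c)\le4h^2\le\frac12$. Define $\tilde\pi=\pi_0(\cdot\mid G)$.

Fix $t<\tau$. On $G$, write $\sqrt{\pi_t/\pi_0}=1+\xi$, where $|\xi|\le\frac12$. Then $\sum_G\pi_0\xi^2\le h^2$, and

$$
-2\sum_G\pi_0\xi
=\|\sqrt{\pi_t}-\sqrt{\pi_0}\|_2^2+2\sum_{G^c}\sqrt{\pi_0}\,(\sqrt{\pi_t}-\sqrt{\pi_0})
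\le h^2+4\|\Delta\|_2^2\le5h^2 .
$$

Since $\ln(1+\xi)\ge\xi-\xi^2$, we obtain $\sum_G\pi_0\ln(\pi_0/\pi_t)\le7h^2$. Therefore

$$
\mathrm{KL}(\tilde\pi\|\pi_t)\le\ln\frac1{\pi_0(G)}+\frac{7h^2}{\pi_0(G)}\le22h^2 .
$$

Doing this at every state defines a stationary policy whose $\tau$-step path law has KL divergence at most $22\kappa\tau^3$ from the true one. By (U), one event in (2) has probability at least $1/4$ under this policy. Lemma A.1 and (3) give $t_{\rm mix}\le32\tau e^{88\kappa\tau^3}$.

### B.2.5 Arbitrary schedules under (L)

Put $w=4\tau$. Suppose that for some $x,y,E$, both probabilities in (2), with $k=w$, are less than $2^{-w}/16$.

Let $\zeta$ be the first time at which the chain is outside $E$. After that time, it stays in place until time $w$ with probability at least $2^{-w}$. Hence $\Pr_x(\zeta\le w)<1/16$, and in particular $x\in E$. With $\lambda=2^{-1/\tau}$, this gives $\mathbb E_x\lambda^\zeta<1/8$.

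Minimizing $\mathbb E\lambda^\zeta$ is a finite discounted control problem on $E$. Some stationary deterministic policy is optimal among all policies, including time-dependent ones [18, Chapter 6]. Under it,

$$
\Pr_x(\zeta\le\tau)\le2\,\mathbb E_x\lambda^\zeta<\tfrac14 .
$$

The same argument gives a stationary policy on $E^c$ that keeps the chain from $y$ in $E^c$ for $\tau$ steps with probability greater than $3/4$. The two policies act on disjoint sets. Together they form one stationary policy with $\bar d(\tau)>1/2$, which contradicts (U).

Thus $1-\bar d(w)\ge2^{-w}/16$, and $t_{\rm mix}\le128\,\tau\,16^\tau$. Together with B.2.3 and B.2.4, this proves the upper bounds under (L).

## B.3 Proof of Proposition 4.1

**Stationary policies mix.** First let $\ell=1$. Under a stationary policy, rounds are i.i.d., and each $U$ is independent of the listening stage of its round. Two copies started anywhere reach $o$ within $26n$ steps. Condition on their arrival times, and write the difference as $d_1+\dots+d_{52}$ with integers $|d_i|\le n/2$.

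Give the copies identical listening stages in their next 52 rounds. In round $i$, couple their uniform variables so as to cancel $d_i$. This succeeds with probability $1-|d_i|/(n+1)\ge\frac12$, independently across rounds. Use identical rounds afterwards. Then $\bar d(53\cdot26n)\le1-2^{-52}$, so $\bar d(k_0)\le\frac14$ for some $4\le k_0\le Cn$.

For $\ell=2$, the kernel is $(I+Q)/2$, where $Q$ is the kernel just analyzed. By Chebyshev's inequality, $4k_0$ steps contain at least $k_0$ moves with probability at least $3/4$. So the mixing time is at most $4k_0$.

**The schedule locks the phase.** Start at $o$ at time 0. Let $t_k$ be the starting time of round $k\ge0$, and let $e_k=t_k-24Nk$ be its offset. Call round $k$ *good* if both of the following hold.

1. For every $j\le\Lambda$, its first $j$ moves take a number of steps within $N/2$ of $\ell j$.
2. Its verdict is not $-1$. The verdict is $0$ if $e_k\le-2N$, and it is $1$ if $e_k\ge N$.

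Condition on the past, and suppose $e_k\in[-5N,4N]$. Property 1 is certain for $\ell=1$. For $\ell=2$, binomial tail bounds and a union bound over $j\le26n$ show that it fails with probability at most $C_0e^{-c_0n}$.

Under property 1, the listening moves occur in $[t_k,t_k+2N]$. Condition only on the times of these moves, assuming that they lie in this interval. These times are independent of the action bits. Modulo $24N$ they lie in $[-5N,6N]$, where $B^-$ has mean $u_0$. If $e_k\le-2N$, they lie in $[-5N,0]$, where $B^+$ also has mean $u_0$. If $e_k\ge N$, they lie in $[N,6N]$, where $B^+$ has mean $u_N$. So property 2 fails with conditional probability at most $\varepsilon_0$. In total, the round is bad with probability at most $\varepsilon$.

A good round has one of two effects:

- If $v=0$, then $e_k<N$ and $e_{k+1}-e_k\in[N/2,\,5N/2]$.
- If $v=1$, then $e_k>-2N$ and $e_{k+1}-e_k\in[-5N/2,\,-N/2]$.

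In both cases $e_{k+1}\in[-5N,4N]$, so the argument continues inductively.

Now start instead at $[12n,0]$. Except with probability at most $\varepsilon$, the chain reaches $o$ at a time within $N/2$ of $12N$. Shifting time by $12N$ reverses the sign of the actions in law. Hence the same analysis applies, with the verdicts $1$ and $-1$ exchanged.

Good rounds last at least $21N$ steps. From either start, the probability that the initial stretch fails, or that some round begun before time $H$ is bad, is at most

$$
\Big(\frac H{21N}+2\Big)\varepsilon\le\frac{H\varepsilon}{20N}\le\frac1{100}.
$$

**The returns separate.** Give reward 1 to the states $[j,1]$ and reward 0 to all others. Without a failure, the chain from $[12n,0]$ earns nothing.

Without a failure, the chain from $o$ completes $K=\lfloor H/(24N)\rfloor-1$ rounds before time $H$. If $K_1$ of them have verdict 1, then

$$
4N\ge e_K\ge\tfrac N2(K-K_1)-\tfrac{5N}2K_1,
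$$

so $K_1\ge(K-8)/6$. Each such round earns at least $21n\ge21N/2$. The undiscounted reward is therefore at least

$$
\tfrac74N(K-8)\ge\tfrac7{96}H-\tfrac{35}2N\ge\tfrac1{16}H,
$$

where we used $H\ge1680N$. Discounting loses at most a factor of 2. The expected returns thus differ by at least $0.99H/32-0.01H\ge H/50$. ∎

## B.4 Proof of Proposition 4.2

Under any frozen $\pi_t$, some bit has mean $1/n$. From any state, within $45n$ steps the chain is absorbed or runs a full trial of that bit. Such a trial absorbs with probability at least $(1-e^{-1})^2>1/3$. Hence $\bar d(90n)\le4/9$.

Now run the schedule from the beginning of a trial. The two times that cause absorption differ by an amount in $(3n,5n)$. After the shift by $in$, they cannot both lie in $(0,3n)$ modulo $8n$. So absorption requires the tested bit to equal 1 at a time when its mean is $u_0$. Within $H$ steps, this has probability at most $Hu_0\le\frac12$.

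Give reward 1 to every state except $\dagger$. The expected return from this start is at least $H/4$, and the return from $\dagger$ is zero. ∎

## B.5 A ramp that starts tower-small

The sum of the two directed KL divergences between bits of means $x<y$ is

$$
J(x,y)=(y-x)\ln\frac{y(1-x)}{x(1-y)}.
$$

**Lemma B.1.** *For every integer $r\ge1$ and $0<u\le\frac12$, there is a ramp $u_0,\dots,u_{2r}=u$ with $0<u_0\le u/(r^2\operatorname{tow}(r))$ and $J(u_j,u_{j+1})\le18u/r^2$ for all $j$.*

*Proof.* Let $b=u/(r+1)^2$. For $0\le i\le r$, set $u_{r-i}=b/\operatorname{tow}(i)$ and $u_{r+i}=(i+1)^2b$.

A step ending at $y=b/\operatorname{tow}(i)$ has $J\le y(\operatorname{tow}(i)+\ln2)\le2b$. For a step from $x=k^2b$ to $y=(k+1)^2b\le\frac12$, the inequality $\ln z\le z-1$ gives $J\le2(y-x)^2/x\le18b$. ∎

## B.6 Lower bounds in Theorems 3.2 and 3.3

By Lemma 3.1, it suffices to exhibit separated instances. By data processing, step sizes can be checked on the underlying bits.

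**The baseline $c\tau$.** Take a two-state chain with one action and flip probability $1/(2\tau)$. It satisfies (L) and has rate zero. Reward one of the states. The expected rewards at time $t$ from the two starts differ by $(1-1/\tau)^t$, which is at least $\frac12$ for $t<\lceil\tau/2\rceil$. So the chain is $\lceil\tau/2\rceil$-separated.

This proves the first row of each table. It also proves the exponential rows whenever their exponent is bounded by a constant. In all remaining cases, we may assume that $\tau$ exceeds a large constant.

**Hypotheses (U) and (L).** Use the oscillator, with $n$ the largest multiple of 4 such that $C_0n\le\tau$. Take $\ell=1$ for (U) and $\ell=2$ for (L).

- *TV steps.* Take $m=1$ and $u_j=j\min\{\beta,1/N\}$. The TV rate is at most $\beta$, and we may take $\varepsilon_0=(1-u_N)^n$. Hence $\varepsilon\le C\exp(-c\min\{\beta\tau^2,\tau\})$. If $\ell=1$ and $\beta n\ge1$, then $\varepsilon=0$, and the instance is $H$-separated for all large $H$.

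- *Small KL steps.* Put $\theta=\min\{\frac12,\frac N4\sqrt{3\kappa}\}$, $u_j=\frac14+j\theta/N$ and $m=\theta n/2$. All means lie in $[\frac14,\frac34]$, so $J(u_j,u_{j+1})\le\frac{16}3(\theta/N)^2\le\kappa$. Each error requires $|Z-\mathbb EZ|\ge m$, so Hoeffding's inequality allows $\varepsilon_0=2e^{-\theta^2n/4}$. Hence $\varepsilon\le C\exp(-c\min\{\kappa\tau^3,\tau\})$.

- *Large KL steps.* Let $\ell=1$ and $\kappa\ge144/n^2$. Apply Lemma B.1 with $r=n/4$ and $u=\frac12$, and extend the ramp by $u_{n-j}=1-u_j$. Every step has $J\le\kappa$. With $m=1$, an error requires some bit to take a value of probability $u_0$. So we may take $\varepsilon=2nu_0\le16/(n\operatorname{tow}(n/4))$.

In the first two cases, once the exponent is large, Proposition 4.1 gives separation at a horizon of order $N/\varepsilon$. This proves the exponential rows, and the first case also proves the infinite row under (U). In the third case, Proposition 4.1 applies with $H=\lfloor\operatorname{tow}(n/4)\rfloor$, which proves the tower row.

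**Hypothesis (F).** Use the detector, with $n$ the largest even integer such that $90n\le\tau$.

- *TV steps.* The ramp $u_j=j/n^2$ gives TV rate at most $2/n^2$. Since $u_0=0$, the instance is $H$-separated for every $H$.

- *KL steps.* Lemma B.1, with $r=n/2$ and $u=1/n$, gives symmetrized KL steps of at most $144/n^3$, counting both changing bits. The instance is $\lfloor\operatorname{tow}(n/2)\rfloor$-separated.

These prove the second row of each table and complete the proofs of both theorems. ∎
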